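# Sharp limit on the acceleration of relaxation by violation of detailed balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov process that violates the detailed balance condition (DBC) relaxes at least as fast as its symmetric part, as Ichiki and Ohzeki showed. We determine how large the gain can be. For every irreducible process on $N$ states, the ratio of the two relaxation rates lies between $1$ and $(2/\pi^2+o(1))N^2$, and both ends are optimal. No condition is placed on the transition rates or the target distribution. The best earlier estimate was quadratic in the relaxation rate, required bounded rates, and deteriorated with the smallest stationary probability. The proof shows that fast relaxation restricts the long loops of the process, and turns this restriction into a bound for a vibrating string.

---

Most Markov chain Monte Carlo algorithms since Ref. [1] impose DBC, although the weaker balance condition (BC) already fixes the target distribution. Algorithms that keep only BC often converge much faster [2–4]. Ichiki and Ohzeki [5] gave a general reason: the relaxation rate $g_W$ of a process is never below the rate $g_S$ of its symmetric part, which obeys DBC. Related results are in Refs. [6,7]. This inequality does not tell us how much can be gained.

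Several limits on the gain are known. The difference $g_W-g_S$ is bounded in terms of the entropy production [8]. Lifting reduces a mixing time at best to roughly its square root [9], and relaxation times at finite accuracy are governed by singular values [10,11]. The closest result to ours is Lemma 6 of Mehta and Schulman [12]. If all escape rates are at most one and $\pi_{\min}$ is the smallest stationary probability, it reads

$$
\frac{1}{1800}\left(\frac{g_W}{N+\ln(1/\pi_{\min})}\right)^2\le g_S\le g_W. \tag{1}
$$

This does not bound $g_W/g_S$ when $g_W$ or $\pi_{\min}$ tends to zero, as happens at low temperature.

One special case follows from operator theory. Haagerup and de la Harpe [13] proved that a contraction whose $(N-1)$th power vanishes has numerical radius at most $\cos(\pi/N)$. This gives $g_W/g_S\le1/[1-\cos(\pi/N)]$ for a process driven by a stochastic matrix whose nontrivial eigenvalues are all zero. In this paper we show that the same constant holds asymptotically for all Markov processes.

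Take an irreducible process on $V=\{1,\dots,N\}$, $N\ge2$, with master equation $dP_i/dt=\sum_{j\ne i}(q_{ij}P_j-q_{ji}P_i)$ and stationary distribution $\pi_i$. (Without a subscript, $\pi$ is the circle constant.) Following Ref. [5], put $W_{ij}=\pi_i^{-1/2}q_{ij}\pi_j^{1/2}$ for $i\ne j$ and $W_{ii}=-\sum_{j\ne i}q_{ji}$. Split $W=S+\Gamma$ into its symmetric and antisymmetric parts. With eigenvalues ordered by decreasing real part, set $g_W=-\operatorname{Re}\lambda_2^W$ and $g_S=-\lambda_2^S$. We do not assume that $W$ is diagonalizable.

In terms of the stationary flux $Q(i,j)=\pi_iq_{ji}$, the rate $g_S$ is the minimum of $\mathcal E(f)/\operatorname{Var}(f)$ over nonconstant real $f$, where

$$
\mathcal E(f)=\frac12\sum_{i\ne j}Q(i,j)(f_i-f_j)^2,\qquad \operatorname{Var}(f)=\sum_{i<j}\pi_i\pi_j(f_i-f_j)^2 .
$$

**Our main claim** is the following. *Every irreducible process on $N$ states satisfies*

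$$
g_S\le g_W\le\left[\frac{2}{\pi^2}+O\!\left(\frac{\ln\ln N}{\ln N}\right)\right]N^2g_S \tag{2}
$$

*as $N\to\infty$, with an absolute implied constant. For every $N\ge2$ one also has $g_W\le\frac12N(N-1)g_S$. The ratio $g_W/g_S$ takes every value in $[1,\,1/(1-\cos(\pi/N)))$, so neither $1$ nor $2/\pi^2$ can be improved.*

The left inequality is the theorem of Ref. [5]. It holds because a unit eigenvector $v$ for $\lambda_2^W$ is orthogonal to $(\sqrt{\pi_i})_i$, so that $\operatorname{Re}\lambda_2^W=v^\dagger Sv\le\lambda_2^S$.

For the right inequality we divide the states into two sides according to the sign of the slowest mode of $S$, and prove three propositions:

- **(I)** The spectrum of $W$ imposes a joint constraint on the long loops of the two sides.
- **(II)** A side with few long loops cannot carry a slow mode of $S$.
- **(III)** Under the constraint (I), at least one side has few long loops in the sense of (II).

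A ring, treated afterwards, shows optimality.

We begin with some standard identities and a lemma. Let $M_{ij}=-q_{ji}$ for $i\ne j$ and $M_{ii}=\sum_{j\ne i}q_{ji}$. The eigenvalues of $M$ are $0$ and $\mu_k=-\lambda_k^W$, $2\le k\le N$. For $U\subsetneq V$, let $M_U$ be the principal submatrix and $G_U=M_U^{-1}$. Then $G_U(i,i)=\det M_{U\setminus i}/\det M_U$ is the mean time spent at $i$ before leaving $U$, starting from $i$. Empty determinants equal one.

For nonempty $R\subset V$ define

$$
w(R)=\det M_{V\setminus R}\Big/\prod_k\mu_k>0 .
$$

The Markov chain tree theorem gives $w(\{i\})=\pi_i$. Expanding $\det(s+M)=s\prod_k(s+\mu_k)$ in $s$ gives

$$
\sum_{|R|=2}w(R)=K:=\sum_k\mu_k^{-1},\qquad \sum_{|R|=3}w(R)=\frac12\Big(K^2-\sum_k\mu_k^{-2}\Big). \tag{3}
$$

For disjoint nonempty sets $X,Y$, a *passage* from $X$ to $Y$ is a piece of trajectory that starts in $X$, ends in $Y$, and avoids both in between. The capacity $\operatorname{cap}(X,Y)$ is the long-run number of such passages per unit time. It is symmetric, because the two directions alternate, and it is nondecreasing in each set. A round trip from $i\in U$ to $V\setminus U$ and back spends mean time $G_U(i,i)$ at $i$. Hence

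$$
\pi_i=G_U(i,i)\operatorname{cap}(\{i\},V\setminus U). \tag{4}
$$

Violating DBC never decreases capacities [14,15]. Our lemma limits the increase.

**Lemma.** *Suppose that $f$ equals a constant $f_X$ on $X$ and a constant $f_Y$ on $Y$, and that $k$ states lie outside $X\cup Y$. Then*

$$
\operatorname{cap}(X,Y)\,(f_X-f_Y)^2\le\frac{k+2}{2}\,\mathcal E(f). \tag{5}
$$

To prove it, write $\chi=\operatorname{cap}(X,Y)$. Let $\rho_i$ be the long-run fraction of the time at $i$ during which $X$ has been visited more recently than $Y$. Thus $\rho=1$ on $X$ and $\rho=0$ on $Y$. Erase the loops of every passage from $X$ to $Y$, and let $J_X(i,j)$ be the rate of the surviving jumps $i\to j$. Define $J_Y$ in the same way from the opposite passages.

The Markov property gives $J_X(i,j)\le\rho_iQ(i,j)$ and $J_Y(i,j)\le(1-\rho_i)Q(i,j)$. A loop-erased passage leaves its initial set once and each of the $k$ outside states at most once. Summing over pairs with $Q>0$, we obtain

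$$
\sum\frac{(J_X-J_Y)^2}{Q}\le\sum_{i,j}\big[\rho_iJ_X(i,j)+(1-\rho_i)J_Y(i,j)\big]\le(k+2)\chi .
$$

Telescoping along passages gives $\sum(J_X-J_Y)(i,j)\,(f_i-f_j)=2\chi(f_X-f_Y)$. The Cauchy–Schwarz inequality now yields Eq. (5).

The bound for every $N$ follows by summing over pairs, as is done under DBC in Ref. [16]. By Eq. (4), $w(\{i,j\})=\pi_jG_{V\setminus j}(i,i)=\pi_i\pi_j/\operatorname{cap}(\{i\},\{j\})$. Equations (3) and (5) then give

$$
\operatorname{Var}(f)\le\frac N2K\,\mathcal E(f)\le\frac{N(N-1)}{2g_W}\,\mathcal E(f).
$$

To reach the sharp constant we must separate short returns from long ones. From now on $N$ is large and time is rescaled so that $g_W=1$. Put

$$
p=\Big\lfloor\frac{\ln N}{\ln\ln N}\Big\rfloor,\qquad \varepsilon=\frac1p,\qquad \sigma=N^{-1/p}.
$$

Then $\sigma\le\varepsilon$ and $1/(\sigma\varepsilon^2)\le\varepsilon N$.

Let $H=(\sigma+M)^{-1}$, $\tau_i=H(i,i)$, $\tau(U)=\sum_{i\in U}\tau_i$, and $T=\tau(V)$. The matrix $H$ is nonnegative with row sums $1/\sigma$. The ratio $H(j,i)/\tau_i$ is the probability of reaching $i$ from $j$ before an independent exponential clock of rate $\sigma$ rings.

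Since $|\sigma+\mu_k|\ge1$, we have $\sum_i\tau_i^p\le\operatorname{tr}H^p\le\sigma^{-p}+N=2N$. Moreover $\tau_i-1\le\tau_i^p/p$, and $K-T=\sum_k\sigma/[\mu_k(\sigma+\mu_k)]-1/\sigma$. It follows that

$$
\tau(U)\le|U|+2\varepsilon N\quad(U\subset V),\qquad 0<K\le T+\varepsilon N. \tag{6}
$$

Fix a partition of $V$ into two nonempty sides $A$ and $B$, and write $H_U=(\sigma+M_U)^{-1}$. For $i\in A$ put

$$
\gamma_i=\frac{G_A(i,i)}{H_A(i,i)}\ge1,\qquad m_i=\tau_i\gamma_i\ge G_A(i,i), \tag{7}
$$

and likewise for $i\in B$. The factor $\gamma_i$ measures late returns to $i$ within its own side.

Let $\Delta=C_0\varepsilon N$, where the absolute constant $C_0\ge3$ will be chosen in (III). Set

$$
D=N+2\Delta,\qquad n_A=\frac{|A|+\Delta}{D},\qquad n_B=\frac{|B|+\Delta}{D}=1-n_A .
$$

For $y\ge1$ let $A_y=\{i\in A:\gamma_i>y\}$ and $\ell(y)=\tau(A_y)/D$. By Eq. (6), $\ell(y)\le n_A$. Define a finite measure $\alpha$ on $(0,n_A]$ by

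$$
\int\psi\,d\alpha=\int_{y\ge1,\ \ell(y)>0}\ell(y)\,\psi(\ell(y))\,dy .
$$

Define $\beta$ on $(0,n_B]$ from $B$ in the same way. We write $|\alpha|$ and $|\beta|$ for the total masses.

**Proposition (I)** states that, with $h(\ell)=\ell/2-\ell^2/6$,

$$
\iint\Big(1-\frac{\ell+\ell'}2\Big)d\alpha(\ell)\,d\beta(\ell')\le\frac13+\int h\,d\alpha+\int h\,d\beta+C_1\varepsilon\,(1+|\alpha|+|\beta|). \tag{8}
$$

Here $C_1\ge1$ is an absolute constant that does not depend on $C_0$.

The proof uses the expansion of determinants in loops [17]. For $U\subsetneq V$ let $\Phi(U)=\det(\sigma+M_U)/\det M_U$. Choose $\zeta>\max_iM_{ii}$. The matrix $\zeta-M_U$ is nonnegative with spectral radius less than $\zeta$, so

$$
\ln\Phi(U)=|U|\ln\Big(1+\frac\sigma\zeta\Big)+\sum_{k\ge1}\frac{\zeta^{-k}-(\zeta+\sigma)^{-k}}{k}\operatorname{tr}(\zeta-M_U)^k .
$$

Group the closed walks in these traces by the set $L$ of states they visit, and assign the first term to the singletons. We obtain weights $\nu(L)\ge0$, independent of $U$, such that

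$$
\ln\Phi(U)=\sum_{\emptyset\ne L\subset U}\nu(L),\qquad \ln\frac{G_U(i,i)}{H_U(i,i)}=\ln\frac{\Phi(U)}{\Phi(U\setminus i)}=\sum_{L:\ i\in L\subset U}\nu(L). \tag{9}
$$

For a tuple $x\in V^r$, let $\tau^x=\prod_k\tau_{x_k}$. Let $\Theta(x)$ be the largest $\gamma$ among its entries in $A$ times the largest $\gamma$ among its entries in $B$, an empty maximum being one. Put $u_i=\pi_i/m_i$ and $u(x)=\max_ku_{x_k}$. We study the sums

$$
a_r=\sum_{x\in V^r}\Theta(x)\tau^x,\qquad s_r=\sum_{x\in V^r}u(x)\Theta(x)\tau^x .
$$

Note that $s_1=\sum_i\pi_i=1$.

We first bound $s_2$ and $s_3$. Call $i$ and $j$ *tied* if $H(i,j)H(j,i)\ge\varepsilon\tau_i\tau_j$. Every state is tied to itself. A tied pair satisfies both $H(j,i)\ge\varepsilon\tau_i$ and $H(i,j)\ge\varepsilon\tau_j$.

Let $r\in\{2,3\}$, and suppose that no two entries of $x$ are tied. The entries then form a set $R$ of size $r$. Let $z\in R$ maximize $u$, and let $H[R]$ be the principal submatrix of $H$. Jacobi's identity for complementary minors gives

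$$
w(R)=\pi_z\,\frac{\Phi(V\setminus z)}{\Phi(V\setminus R)}\,\frac{\det H[R]}{\tau_z}.
$$

The logarithm of the middle factor is the total weight of the sets $L$ that meet $R$ and avoid $z$. After adding $\ln\gamma_z$, we have counted every $L$ that meets $R$ and lies within one side. The middle factor is therefore at least $\Theta(x)/\gamma_z$. Direct expansion gives $\det H[R]\ge(1-3\varepsilon)\tau^x$, since three-cycles contribute with a positive sign. Thus

$$
w(R)\ge(1-3\varepsilon)\,u(x)\Theta(x)\tau^x. \tag{10}
$$

Next suppose that $i\ne j$ are tied. Decompose a trajectory from $j$ to its first arrival at $i$ according to its last departure from $j$. Without and with the clock, this gives

$$
1=G_{V\setminus i}(j,j)\,e_0,\qquad H(j,i)/\tau_i=H_{V\setminus i}(j,j)\,e_\sigma .
$$

Here $e_0$ is the rate of departures from $j$ that reach $i$ before returning, and $e_\sigma\le e_0$ is the rate of those that also beat the clock. Hence $G_{V\setminus i}(j,j)/H_{V\setminus i}(j,j)\le1/\varepsilon$.

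By Eq. (9), the sets $L$ containing $j$ but not $i$ have total weight at most $\ln(1/\varepsilon)$. So $\gamma_j\le\gamma_i/\varepsilon$ if the two states are on the same side, and $\gamma_j\le1/\varepsilon$ otherwise. In either case, deleting an entry $j$ from a tuple in which $i$ remains divides $\Theta$ by at most $1/\varepsilon$. This also holds trivially for $i=j$.

In a tuple with two tied entries, one of the two can be deleted without changing $u(x)$. There are at most six choices for the ordered pair of positions. For fixed $i$, the sum of $\tau_j$ over the states tied to $i$ is at most $\sum_jH(i,j)/\varepsilon=1/(\sigma\varepsilon)$. Together with Eq. (10), this gives

$$
s_r\le\frac{r!}{1-3\varepsilon}\sum_{|R|=r}w(R)+\frac{6}{\sigma\varepsilon^2}\,s_{r-1}.
$$

Using Eqs. (3) and (6), and $|\sum_k\mu_k^{-2}|\le N$, we conclude that

$$
s_2\le2T+O(\varepsilon N),\qquad s_3\le3T^2+O(\varepsilon N^2). \tag{11}
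$$

We now remove the weights $u$ by showing that

$$
a_r\le a_1s_r. \tag{12}
$$

For $x\in V^{r+1}$, let $x^{(k)}$ be $x$ without its $k$th entry, and put $\theta_k=\gamma_{x_k}\Theta(x^{(k)})$. For each $k$ there is an $l\ne k$ with $\theta_l\ge\theta_k$. If other entries lie on the side of $x_k$, take the one among them with the largest $\gamma$. If none does, take the entry with the largest $\gamma$ on the opposite side.

Apply this to a position $k$ that maximizes $u$. Then $u_{x_k}\theta_k+u_{x_l}\theta_l\le u_{x_l}\theta_k+u_{x_k}\theta_l$. Since $u(x^{(k)})\ge u_{x_l}$ and $u(x^{(j)})=u_{x_k}$ for all $j\ne k$, we obtain

$$
\sum_ju_{x_j}\theta_j\le\sum_ju(x^{(j)})\theta_j .
$$

Multiply by $\tau^x$ and sum over $x$. The left side becomes $(r+1)a_r$ and the right side becomes $(r+1)a_1s_r$. This proves Eq. (12).

It remains to express $a_r$ through $\alpha$ and $\beta$. Place at each state $i$ an independent Poisson number of points with mean $s\tau_i$. The expectation of $\Theta$ factorizes over the two sides, so

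$$
1+\sum_{r\ge1}\frac{a_rs^r}{r!}=e^{sT}\Big[1+\int_1^\infty\!(1-e^{-s\tau(A_y)})\,dy\Big]\Big[1+\int_1^\infty\!(1-e^{-s\tau(B_y)})\,dy\Big].
$$

Multiply by $e^{s\delta}$, where $\delta=D-T\ge0$, and call the new coefficients $\tilde a_r/r!$. Then $\tilde a_1=a_1+\delta$. Equations (11) and (12) give

$$
\tilde a_3=a_3+3\delta a_2+3\delta^2a_1+\delta^3\le(3+O(\varepsilon))D^2\tilde a_1. \tag{13}
$$

Only $N\le D$ and $0\le\delta\le D$ were used here, so the implied constant does not depend on $C_0$.

After replacing $s$ by $s/D$, the new series is

$$
e^s\Big[1+\int\frac{1-e^{-s\ell}}{\ell}\,d\alpha\Big]\Big[1+\int\frac{1-e^{-s\ell'}}{\ell'}\,d\beta\Big].
$$

Its coefficient of $s$ is $1+|\alpha|+|\beta|$, and its coefficient of $s^3$ is

$$
\frac16+\int\Big(\frac12-h\Big)d(\alpha+\beta)+\iint\Big(1-\frac{\ell+\ell'}2\Big)d\alpha\,d\beta .
$$

By Eq. (13), the latter is at most $1/2+O(\varepsilon)$ times the former. This is Eq. (8), and (I) is proved.

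We turn to **Proposition (II)**. Put $\kappa=\pi/2$, $c=1.102$, $b=\lfloor N^{1/4}\rfloor$, and

$$
\Psi_n(\ell)=c\kappa\Big(1-\frac\ell2\Big)\tan\kappa n-3h(\ell).
$$

The proposition states that if $\int\Psi_{n_A}d\alpha\le1$, then every $\phi\ge0$ vanishing on $B$ satisfies

$$
\sum_i\pi_i\phi_i^2\le\frac{2D^2}{\pi^2}\Big(1+\frac1b\Big)^2\mathcal E(\phi). \tag{14}
$$

The same holds with the sides exchanged. The proof compares the side with a string, in the spirit of the level-set arguments for doubly connected metric graphs [18].

We first show that, for $0<\ell\le n<1$ and Lipschitz $F$ with $F(n)=0$,

$$
\frac{\kappa^2}{\ell}\int_0^\ell F^2\le\Psi_n(\ell)\int_0^n(F'^2-\kappa^2F^2). \tag{15}
$$

Consider $-d^2/d\xi^2-\kappa^2$ on $[0,n]$, with a Neumann condition at $0$ and a Dirichlet condition at $n$. Its lowest eigenvalue is $\kappa^2(n^{-2}-1)>0$. Its inverse has the symmetric kernel

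$$
\mathcal G_n(\xi,\xi')=\kappa^{-1}\cos\kappa\xi\,(\tan\kappa n\,\cos\kappa\xi'-\sin\kappa\xi'),\qquad\xi\le\xi' .
$$

By the Birman–Schwinger principle, the best constant in Eq. (15) is $\kappa^2/\ell$ times the norm of this kernel on $L^2(0,\ell)$. On that interval $\mathcal G_n-\mathcal G_\ell$ has rank one, and $\|\mathcal G_\ell\|=\ell^2/[\kappa^2(1-\ell^2)]$. The best constant is therefore at most

$$
\frac{\ell}{1-\ell^2}+\frac\kappa2\Big(1+\frac{\sin\pi\ell}{\pi\ell}\Big)(\tan\kappa n-\tan\kappa\ell).
$$

This is at most $\Psi_n(\ell)$, provided that for $0<\ell<1$

$$
1+\frac{\sin\pi\ell}{\pi\ell}\le c(2-\ell),\qquad\frac{\ell}{1-\ell^2}+3h(\ell)\le c\kappa\Big(1-\frac\ell2\Big)\tan\kappa\ell. \tag{16}
$$

For the first inequality, Euler's product and $\pi^2/6-1>0.644$ give $\sin(\pi\ell)/(\pi\ell)\le(1-\ell^2)/(1+0.644\ell^2)$. After clearing the denominator, it suffices to note that

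$$
0.204-1.102\ell+1.775\ell^2-0.71\ell^3\ge(\ell-0.412)^2(1.18996-0.71\ell)\ge0 .
$$

For the second, the partial fraction expansion gives

$$
\kappa\tan\kappa\ell=2\ell\sum_{j=1,3,\dots}\frac1{j^2-\ell^2}\ge2\ell\Big(\frac1{1-\ell^2}+\frac{\pi^2}8-1\Big).
$$

Use $c(\pi^2/8-1)>0.257$ and multiply by $(1-\ell^2)/\ell$. It then suffices to note that

$$
0.218-0.859\ell+0.986\ell^2-0.243\ell^3\ge(\ell-0.55)^2(0.7187-0.243\ell)\ge0 .
$$

In each case the two cubics differ by a linear function that is positive at $0$ and at $1$. This proves Eqs. (16) and (15).

Now integrate Eq. (15), with $n=n_A$, against $\alpha$. Use the hypothesis of (II), and stretch the interval by the factor $D$. For $F$ on $[0,|A|+\Delta]$ vanishing at the right end, we get

$$
\int F^2+\int_1^\infty dy\int_0^{\tau(A_y)}F^2\le\frac{D^2}{\kappa^2}\int F'^2 .
$$

Label the states of $A$ by $1,\dots,|A|$ so that $\phi_1\ge\phi_2\ge\cdots$, and set $\phi_j=0$ for $j>|A|$. For $U\subset A$, Eq. (6) gives $\tau(U\cap\{1,\dots,j\})\le j+2\varepsilon N$. If $F$ is also nonincreasing, it follows that

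$$
\sum_{j\in U}\tau_jF(j+2\varepsilon N)^2\le\int_0^{\tau(U)}F^2 .
$$

Since $m_j=\tau_j\big(1+\int_1^\infty\mathbf 1[j\in A_y]\,dy\big)$, we obtain

$$
\sum_{j\in A}m_jF(j+2\varepsilon N)^2\le\frac{D^2}{\kappa^2}\int F'^2. \tag{17}
$$

We apply this to a smoothed version of $\phi$. Define

$$
\bar\phi_j=\frac1b\sum_{l=0}^{b-1}\phi_{j+l},\qquad d_j=\bar\phi_j-\bar\phi_{j+1}=\frac{\phi_j-\phi_{j+b}}b .
$$

Fix $k\in A$. Let $\tilde F$ equal $\bar\phi_j$ at the integers $j\ge k$, equal $\bar\phi_k+bd_k$ on $(-\infty,k-b^3]$, and be linear in between. This function is nonincreasing, vanishes at $|A|+1$, and satisfies $\int\tilde F'^2\le(1+1/b)\sum_{j\ge k}d_j^2$.

We also have $\tilde F(j-b^3-b)\ge\phi_j$ for every $j\ge k$. Indeed, for $j\ge k+b$ the left side is at least $\bar\phi_{j-b}\ge\phi_j$. For $j<k+b$ it equals $\bar\phi_k+\phi_k-\phi_{k+b}\ge\phi_k$.

For large $N$ we have $\Delta-1-2\varepsilon N\ge b^3+b$. Taking $F(\xi)=\tilde F(\xi-\Delta+1)$ in Eq. (17) therefore gives

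$$
\sum_{j=k}^{|A|}m_j\phi_j^2\le\frac{D^2}{\kappa^2}\Big(1+\frac1b\Big)\sum_{j=k}^{|A|}d_j^2. \tag{18}
$$

Let $\chi_j=\operatorname{cap}(\{1,\dots,j\},B)$ and $\chi_0=0$. This sequence is nondecreasing, and Eqs. (4) and (7) give $\pi_j\le m_j\chi_j$. Multiplying Eq. (18) by $\chi_k-\chi_{k-1}$ and summing over $k$, we find

$$
\sum_{j\in A}\pi_j\phi_j^2\le\frac{D^2}{\kappa^2}\Big(1+\frac1b\Big)\sum_{j\in A}\chi_jd_j^2. \tag{19}
$$

Finally, let $\phi^{[j]}$ be $\phi$ truncated to the interval $[\phi_{j+b},\phi_j]$. If $d_j>0$, apply the lemma to $\phi^{[j]}$ with $X=\{\phi\ge\phi_j\}$ and $Y=\{\phi\le\phi_{j+b}\}$. At most $b-1$ states lie outside these sets, and $\operatorname{cap}(X,Y)\ge\chi_j$. Hence

$$
\chi_jb^2d_j^2\le\tfrac12(b+1)\,\mathcal E(\phi^{[j]}).
$$

Within one residue class of $j$ modulo $b$, the intervals have disjoint interiors, so the corresponding $\mathcal E(\phi^{[j]})$ sum to at most $\mathcal E(\phi)$. Thus $\sum_j\chi_jd_j^2\le\frac12(1+1/b)\mathcal E(\phi)$. Inserting this in Eq. (19) gives Eq. (14), and (II) is proved.

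**Proposition (III)** states that, for $C_0=32000\,C_1$ and large $N$, at least one of $\int\Psi_{n_A}d\alpha$ and $\int\Psi_{n_B}d\beta$ is at most one.

Suppose that both exceed one. Abbreviate $\Psi=\Psi_{n_A}(\ell)$, $\Psi'=\Psi_{n_B}(\ell')$, $h=h(\ell)$ and $h'=h(\ell')$. Since $n_A+n_B=1$, we have $\tan\kappa n_A\tan\kappa n_B=1$, and so

$$
(\Psi+3h)(\Psi'+3h')=c^2\kappa^2(1-\ell/2)(1-\ell'/2).
$$

Now $c^2\kappa^2<2.997$, $h(\ell)\ge\ell/3$, and $(1-\ell/2)(1-\ell'/2)\ge1/4$. Therefore

$$
\frac13\Psi\Psi'+h\Psi'+h'\Psi\le1-\frac{\ell+\ell'}2-\frac1{4000}.
$$

Integrate against $d\alpha\,d\beta$. By our supposition, the left side becomes at least $1/3+\int h\,d\alpha+\int h\,d\beta$. Comparison with Eq. (8) gives

$$
|\alpha||\beta|\le4000\,C_1\varepsilon\,(1+|\alpha|+|\beta|). \tag{20}
$$

The supposition also gives $|\alpha|\,c\kappa\tan\kappa n_A>1$ and $|\beta|\,c\kappa\tan\kappa n_B>1$. Multiplying these shows that $|\alpha||\beta|>1/3$. Furthermore,

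$$
|\alpha|>\frac{\tan\kappa n_B}{c\kappa}\ge\frac{\Delta}{cD}\ge\frac{C_0\varepsilon}2
$$

for large $N$, and the same bound holds for $|\beta|$. Dividing Eq. (20) by $|\alpha||\beta|$ gives

$$
1\le4000\,C_1\Big(3\varepsilon+\frac4{C_0}\Big)=\frac12+12000\,C_1\varepsilon .
$$

This is false for large $N$, which proves (III).

We can now combine the three propositions. Let $f$ be a mean-zero minimizer of $\mathcal E(f)/\operatorname{Var}(f)$, and take $A=\{f>0\}$ and $B=\{f\le0\}$. The positive and negative parts $f_\pm$ are nonzero and vanish on $B$ and on $A$, respectively. Writing $\mathcal E(\cdot,\cdot)$ for the symmetric bilinear form, the eigenvalue equation gives

$$
\mathcal E(f_\pm)\le\mathcal E(f_\pm,\pm f)=g_S\sum_i\pi_i(f_\pm)_i^2 .
$$

By (III), Eq. (14) applies to at least one of $f_+$ and $f_-$. Since $g_W=1$,

$$
\frac{g_W}{g_S}\le\frac{2D^2}{\pi^2}\Big(1+\frac1b\Big)^2=\Big[\frac2{\pi^2}+O(\varepsilon)\Big]N^2 .
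$$

All thresholds on $N$ above are independent of the process, so Eq. (2) is established.

A one-way ring shows that the bounds are optimal. Let the process move along $1\to2\to\cdots\to N\to1$, with rate $\eta>0$ out of state $N$ and unit rate out of every other state. Then $\pi_i=\eta\pi_N$ for $i<N$. The diagonal of $W$ is $(-1,\dots,-1,-\eta)$. Its other nonzero entries are $W_{i+1,i}=1$ for $i\le N-2$, and $W_{N,N-1}=W_{1N}=\sqrt\eta$.

At $\eta=1$ the matrix is circulant, hence normal, and $g_W=g_S$. As $\eta\to0$, it tends to the direct sum of a zero and a Jordan block of size $N-1$ with eigenvalue $-1$. The symmetric part of this block has eigenvalues $-1+\cos(k\pi/N)$, $1\le k<N$. Hence

$$
\lim_{\eta\to0}\frac{g_W}{g_S}=\frac1{1-\cos(\pi/N)}>\frac{2N^2}{\pi^2}.
$$

Every intermediate value occurs by continuity. This completes the proof of the main claim.

In summary, the inequality of Ichiki and Ohzeki is one half of a two-sided comparison whose optimal constants are $1$ and $(2/\pi^2+o(1))N^2$. The result covers the setting of Ref. [12], where it replaces the left side of Eq. (1) by $(\pi^2/2-o(1))\,g_W/N^2$. This bound is linear in $g_W$, is free of $\pi_{\min}$, and has the best possible leading constant, since the ring with $\eta\le1$ has escape rates at most one.

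The trace bound $g_W\le-\operatorname{tr}S/(N-1)$ noted in Ref. [5] leaves room for a shift of order unity in the relaxation rate. Equation (2) rules this out whenever $g_S=o(N^{-2})$. In particular, on a fixed state space, no admissible $\Gamma$ can change the activation energy that governs relaxation at low temperature. It can only change the prefactor.

Our argument does not give the exact supremum of $g_W/g_S$ at a fixed $N>2$, which it places between $1/[1-\cos(\pi/N)]$ and $N(N-1)/2$. Nor do we claim that the error term in Eq. (2) is optimal. The extremal ring concentrates its probability on one state, and the best constant for a prescribed target distribution is a separate question.

---

[1] N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller, and E. Teller, J. Chem. Phys. **21**, 1087 (1953).

[2] P. Diaconis, S. Holmes, and R. M. Neal, Ann. Appl. Probab. **10**, 726 (2000).

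[3] H. Suwa and S. Todo, Phys. Rev. Lett. **105**, 120603 (2010).

[4] K. S. Turitsyn, M. Chertkov, and M. Vucelja, Physica D **240**, 410 (2011).

[5] A. Ichiki and M. Ohzeki, *Violation of detailed balance accelerates relaxation*, arXiv:1306.6131.

[6] C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu, Ann. Appl. Probab. **15**, 1433 (2005).

[7] M. Kaiser, R. L. Jack, and J. Zimmer, J. Stat. Phys. **168**, 259 (2017).

[8] A. Kolchinsky, N. Ohga, and S. Ito, *Thermodynamic bounds on spectral perturbations, with applications to oscillations and relaxation dynamics*, arXiv:2304.01714.

[9] F. Chen, L. Lovász, and I. Pak, *Lifting Markov chains to speed up mixing*, Proc. 31st ACM STOC (1999).

[10] S. Chatterjee, *Spectral gap of nonreversible Markov chains*, arXiv:2310.10876.

[11] A. Eberle and F. Lörler, *Relaxation times of non-reversible Markov processes*, arXiv:2607.10801.

[12] J. C. Mehta and L. J. Schulman, *Edge expansion and spectral gap of nonnegative matrices*, arXiv:1909.12497.

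[13] U. Haagerup and P. de la Harpe, Proc. Amer. Math. Soc. **115**, 371 (1992).

[14] P. G. Doyle and J. Steiner, *Commuting time geometry of ergodic Markov chains*, arXiv:1107.2612.

[15] A. Gaudillière and C. Landim, Probab. Theory Relat. Fields **158**, 55 (2014).

[16] A. Gaudillière, *Condenser physics applied to Markov chains*, arXiv:0901.3053, Sec. 7.2.

[17] Y. Le Jan, *Markov Paths, Loops and Fields*, Lecture Notes in Mathematics 2026 (Springer, 2011).

[18] R. Band and G. Lévy, Ann. Henri Poincaré **18**, 3269 (2017).
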